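\documentclass[12pt,a4paper]{article}
\usepackage{a4wide,amsmath,amssymb}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\pf}{\noindent{\bf Proof:} }
\newcommand{\epf}{\hfill$\Box$\medskip}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\numberwithin{equation}{section}
\numberwithin{table}{section}

\begin{document}
\title{The Value of Unverifiable Communication in a Many-Server Service System}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Fackrell, Li, Taylor and Wang measured the value of communication between two selfish servers, each of which may pay a cost $c$ to be active, and both of which benefit from the better active server. In their analysis, communication reveals the success probabilities truthfully. A selfish server, however, gains by understating its own.

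We determine what communication is worth when servers can lie, can ignore advice and cannot be paid. Let $c\in(0,1)$ be fixed, and let $n$ servers have independent success probabilities with a common continuous, strictly increasing distribution function on $[0,1]$. As $n\to\infty$, the least amount by which the equilibrium payoff per server falls short of $1$, over all communication protocols, is asymptotic to the small root $a$ of $2n\log(1/a)\,\E[((p_1-1+a)^+)^2]=c^2$. For the uniform distribution this is $(9c^2/(2n\log n))^{1/3}$. One round of public announcements, with no mediator, attains the bound asymptotically. The same law holds if a manager can compel exactly one server to work. If the manager can compel any number, a different law holds, which gives $\sqrt{2c/n}$ in the uniform case. For the original system of two uniform servers, we show that the best protocol retains one third of the value of truthful communication in the limit $c\to0$.
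\end{abstract}

\section{Introduction}

In many teams a job should go to the most capable member, everybody benefits if it is done well, and only those who take it on bear a cost. Fackrell, Li, Taylor and Wang \cite{FLTW}, correcting an analysis of Guglielmi and Badia \cite{GB}, studied a two-server transmission system of this kind. They found that selfish servers who know each other's success probabilities can come close to the social optimum. This suggests that a manager who cannot make servers cooperate should at least let them talk.

But talking does not make the success probabilities known. Suppose that these are uniform on $[0,1]$, and that the server with the higher report is asked to be active provided that its report is at least the cost $c$. If the other server is truthful, a server with success probability $p>c$ that reports $r\ge c$ expects $r(p-c)+(1-r^2)/2$. The derivative at $r=p$ is $-c$, so every such server prefers to understate. The value of communication is therefore the value of the best protocol that selfish servers will actually follow. We find this value asymptotically, with its exact constant, as the number of servers grows.

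The closest earlier work is by Goldl\"ucke and Tr\"oger \cite{GT}. They consider a group that assigns an unpleasant task to one member, without payments, when abilities are private. Their multiple-volunteers rule gives the task to a volunteer if enough members volunteer, and to a non-volunteer otherwise. They prove that such a rule is optimal among binary mechanisms and approaches the first best in large groups. We borrow their idea of penalising a shortage of volunteers. Our results go further in three ways. They cover all mechanisms and not only binary ones, they identify the optimal loss, and they show that no authority is needed to impose the assignment or the penalty. To our knowledge, the optimal loss was not previously known even in the setting of \cite{GT}.

Our notion of a protocol is that of Myerson \cite{My} and Forges \cite{Fo}. It has been applied to collective action with private costs \cite{BP,PRR}, and recently to linear-quadratic games \cite{DM}. Rare punishments triggered by a tail event go back to Mirrlees \cite{Mi}. For the limits of collective incentives in large groups see \cite{AS,SW}, and for surplus burning with many senders see \cite{BQSS}.

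Section 2 describes the system and lists our results, and Section 3 contains the preliminary lemmas. Section 4 proves the main theorem, on servers that can both lie and disobey. Section 5 treats servers that can be compelled to work. Section 6 returns to two servers, and Section 7 concludes.

\section{The strategic server system with unverifiable reports}

There are $n\ge2$ servers. Server $i$ privately knows its success probability, or \emph{type}, $p_i$. Throughout, the types are independent, with a common distribution function $F$ that is continuous and strictly increasing on $[0,1]$, with $F(0)=0$ and $F(1)=1$. We write $s_i=1-p_i$.

If $A$ is the set of active servers, the job succeeds with probability $Q=\max_{j\in A}p_j$, where $\max\emptyset=0$. The payoff to server $i$ is $Q-c\one\{i\in A\}$, where $c\in(0,1)$. The social welfare is $S_O=\E[nQ-c|A|]$, and we define the \emph{loss} per server by
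\begin{equation}\label{loss}
\ell=1-\frac{S_O}{n}=\E[1-Q]+\frac cn\,\E|A| .
\end{equation}
Except in Section 6, $F$ and $c$ are fixed and limits are taken as $n\to\infty$. We write $x_n\sim y_n$ if $x_n/y_n\to1$.

For $n=2$ and uniform $F$, the authors of \cite{FLTW} analysed three cases.
\begin{itemize}
\item In Case I the types are known and the servers cooperate, and $S_O=\frac43-c+\frac1{12}c^3$.
\item In Case II the servers are selfish and do not communicate, and $S_O=\frac43-2c+\frac23c^{3/2}$.
\item In Case III the types are known and the servers are selfish, and the best equilibrium has $S_O=\frac43-c-\frac13c^3$.
\end{itemize}
We add two cases. In both, messages are costless, the messages available to a server do not depend on its type, and there are no payments. An equilibrium is a Bayesian Nash equilibrium in which every type plays a best response.
\begin{itemize}
\item In Case IV the servers first communicate through an arbitrary protocol, which may use many rounds, private messages and a trusted mediator. They then decide freely and simultaneously whether to be active. Let $\ell_n^{\rm med}$ be the infimum of the loss over all protocols and equilibria. Let $\ell_n^{\rm pub}\ge\ell_n^{\rm med}$ be the infimum over perfect Bayesian equilibria with one round of simultaneous public messages and no mediator.
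\item In Case V a manager commits to a mechanism that determines $A$, possibly at random, from the messages. Servers can lie but cannot disobey. Let $\ell_n^{\rm any}$ be the infimum of the loss over all mechanisms and equilibria. Let $\ell_n^{\rm one}$ be the infimum when $|A|=1$ always, which is the assignment problem of \cite{GT}.
\end{itemize}

The answers are expressed through the solutions $a_n\in(0,e^{-1/2})$ and $b_n\in(0,1)$ of
\begin{equation}\label{ab}
2n\log(1/a_n)\,\E\big[((a_n-s_1)^+)^2\big]=c^2,\qquad\quad n\,\E\big[(b_n-s_1)^+\big]=c .
\end{equation}
Both left-hand sides increase continuously and strictly from $0$. For the first, write it as $2n\cdot a^2\log(1/a)\cdot\E[((1-s_1/a)^+)^2]$. Hence $a_n$ and $b_n$ exist and are unique for large $n$, and both tend to $0$. We prove that
\[
\ell_n^{\rm med}\sim\ell_n^{\rm pub}\sim\ell_n^{\rm one}\sim a_n,\qquad\quad \ell_n^{\rm any}\sim b_n .
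\]
If $\Prob(s_1<x)\sim\kappa x^\alpha$ as $x\downarrow0$, for some $\kappa,\alpha>0$, then integration in (\ref{ab}) gives
\[
a_n\sim\left(\frac{(\alpha+1)(\alpha+2)^2c^2}{4\kappa\, n\log n}\right)^{1/(\alpha+2)},\qquad
b_n\sim\left(\frac{(\alpha+1)c}{\kappa n}\right)^{1/(\alpha+1)} .
\]

Table \ref{tab} shows the uniform case. Its first two rows and its last row are elementary benchmarks. In the first, the best server is active when its type exceeds $c/n$ in Case I, and $c$ in Case III. In the second, each server is active when $s_i<(\log n)/n$. In the last, each uses the threshold $c^{1/n}$.

\begin{table}[h]
\centering
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|l|l|}\hline
Case I, and the best equilibrium of Case III & $\sim(1+c)/n$\\
Cooperation without communication & $O((\log n)/n)$\\
Case V, any number of active servers & $\sim(2c/n)^{1/2}$\\
Case IV, and Case V with one active server & $\sim(9c^2/(2n\log n))^{1/3}$\\
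Case II, symmetric equilibrium & $\to c$\\\hline
\end{tabular}
\caption{Loss per server for uniform $F$.}\label{tab}
\end{table}

\section{Preliminaries}

Let $Q_{-i}=\max_{j\in A\setminus\{i\}}p_j$, and let $U_i(p)=\E[Q-c\one\{i\in A\}\mid p_i=p]$ be the equilibrium payoff of type $p$ of server $i$.

\begin{lemma}\label{mono}
In every equilibrium of Case IV or Case V, each $U_i$ is nondecreasing. In Case IV we also have $\E|A|\le1/c$.
\end{lemma}

\pf Let $p>r$, and let type $p$ use the strategy of type $r$. By independence, $A$ and the other types then have the same joint law as they have for type $r$. Since $Q$ is nondecreasing in $p_i$, we obtain $U_i(p)\ge U_i(r)$.

In Case IV, server $i$ could communicate as before and then stay inactive, which does not alter the other servers' decisions. Thus $c\,\Prob(i\in A)\le\E[Q-Q_{-i}]$. At most one server has $Q>Q_{-i}$, so $\sum_i(Q-Q_{-i})\le1$. \epf

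All our lower bounds for large $n$ come from the next lemma. Its proof adapts the truncation argument behind the level-one inequality for Boolean functions \cite{Ta}. The types in this lemma need not be continuous or identically distributed.

\begin{lemma}\label{key}
Let $p_1,\dots,p_n$ be independent random variables in $[0,1]$. Let $A$ be a random set such that $\E[Q-c\one\{i\in A\}\mid p_i]$ is nondecreasing in $p_i$ for each $i$. Let $a\in(0,1)$ and $g_i=(a-s_i)^+$. If $\E g_i\le\gamma$ for each $i$ and $\sum_i\E g_i^2\le\sigma^2$, where $\sigma>0$, then
\[
\E[1-Q]+\gamma\,\E|A|\ \ge\ a-\frac{a\sigma}{c}-\frac{\sigma^2}{c^2}\,e^{-c^2/(2\sigma^2)} .
\]
\end{lemma}

\pf Put $L=1-Q$, $Z=\sum_i(\E g_i-g_i)$, $u=\E(a-L)^+$ and $v=\E(L-a)^+$, so that $\E L=a-u+v$. Two nondecreasing functions of $p_i$ have nonnegative covariance. Since $\E Z=0$, it follows that
\[
0\le\sum_i\E\big[(Q-c\one\{i\in A\})(g_i-\E g_i)\big]\le\E[(L-a)Z]-c\,\E\sum_{i\in A}g_i+c\gamma\,\E|A| .
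\]
We always have $\sum_{i\in A}g_i\ge(a-L)^+$. Therefore
\begin{equation}\label{k1}
cu\le\E[(L-a)Z]+c\gamma\,\E|A| .
\end{equation}
Since $(L-a)^+\le1$ and $(a-L)^+\le a$,
\begin{equation}\label{k2}
(L-a)Z\le c(L-a)^++(Z-c)^++a|Z| .
\end{equation}
Here $\E|Z|\le\sigma$. The bound $e^{-x}\le1-x+x^2/2$ for $x\ge0$ gives $\E e^{\lambda Z}\le e^{\lambda^2\sigma^2/2}$ for $\lambda\ge0$. Hence $\Prob(Z>z)\le e^{-z^2/(2\sigma^2)}$ for $z\ge0$, and
\[
\E(Z-c)^+\le\int_c^\infty e^{-z^2/(2\sigma^2)}\,dz\le\frac{\sigma^2}{c}\,e^{-c^2/(2\sigma^2)} .
\]
Substituting (\ref{k2}) in (\ref{k1}) now gives $u-v\le\gamma\,\E|A|+a\sigma/c+(\sigma^2/c^2)e^{-c^2/(2\sigma^2)}$, as required. \epf

We also need the threshold equilibrium of Case II of \cite{FLTW}, for a general number of servers and a general belief.

\begin{lemma}\label{thr}
Suppose that $j\ge2$ servers are believed to have independent types with a continuous distribution function $H$ on $[t',t'']\subseteq[0,1]$, where $t''>c$, and that all other servers are inactive. There is $t\in[t',t'']$ with $tH(t)^{j-1}=c$. If $j-1$ of these servers are active exactly when their type is at least $t$, then the same rule is a best response for the remaining one, whatever its type in $[0,1]$.
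\end{lemma}

\pf The intermediate value theorem gives $t$. The gain from being active is $\E(p-Q_{-i})^+-c$. This is nondecreasing in $p$, and at $p=t$ it equals $tH(t)^{j-1}-c=0$. \epf

Finally, for any belief about $Q_{-i}$, the best-response payoff of type $p$ is
\begin{equation}\label{cont}
\max\{\E Q_{-i},\ \E\max(p,Q_{-i})-c\}.
\end{equation}
As a function of $p$, this takes values in $[0,1]$, is $1$-Lipschitz, and is constant on $[0,c]$.

\section{Case IV: Uncooperative servers with unverifiable communication}

In this case nothing that a server says can be checked, and nothing that it is told can be enforced. Our main result is the following.

\begin{theorem}\label{main}
For every continuous, strictly increasing $F$ on $[0,1]$ and every $c\in(0,1)$,
\[
\ell_n^{\rm med}\sim\ell_n^{\rm pub}\sim a_n\qquad\text{as }n\to\infty .
\]
\end{theorem}

We first construct an exact equilibrium, and then compare its loss with the bound from Lemma \ref{key}.

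\subsection{Equilibrium strategy in Case IV}

Each server announces a grade, and the job is normally allocated by a lottery weighted by grade. A higher grade therefore brings a higher risk of paying $c$. To offset this, a low total of grades makes an alarm more likely. After an alarm the job is left to two servers of the same grade, who play the game of Case II. This punishment enforces itself. With probability about $c^2$ neither of the two is active, which hurts everybody, but not by enough to make a bystander pay $c$.

Fix an integer $m\ge1$ and a positive sequence $\Delta=\Delta_n\to0$. Define the \emph{grade} of server $i$ by
\[
K_i=\big\lceil(m\Delta-s_i)^+/\Delta\big\rceil\in\{0,\dots,m\},
\]
and put $\mu=n\E K_1$ and $\nu=n\E K_1^2$. The boundary between grades $k-1$ and $k$ is the type $t_k=1-(m-k+1)\Delta$.

\begin{proposition}\label{con}
Suppose that
\begin{equation}\label{hyp}
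\liminf_{n\to\infty}\ 2\Delta^2\nu\log(1/\Delta)>c^2 .
\end{equation}
Then, for all large $n$, one round of public messages has a perfect Bayesian equilibrium with
\begin{equation}\label{ub}
\ell\le\frac{\E[K_1(s_1+\Delta K_1)]}{\E K_1}+o(\Delta).
\end{equation}
\end{proposition}

\pf Throughout, $n$ is large. We have $\mu\le\nu\le m\mu$, so (\ref{hyp}) implies that $\mu\Delta\to\infty$. Also $\mu/n=\E K_1\to0$. Put $d=c^2$ and
\[
\varepsilon=\frac{\Delta\nu}{d\mu},\qquad\delta=\frac{c}{\Delta\nu}.
\]
Then $\varepsilon=O(\Delta)$, $\delta=O(\Delta\log(1/\Delta))\to0$ and $d\varepsilon\delta=c/\mu$. By (\ref{hyp}) we can fix $\eta\in(0,1/2)$ such that
\begin{equation}\label{eta}
(1+\eta)^4\,\delta^2\nu/2\le\log(1/\Delta).
\end{equation}
For a vector $y\in[1-\eta,1+\eta]^m$, to be chosen in Step 5, define
\[
h(k)=y_1+\dots+y_k,\qquad r(k)=1-\delta\big(h(k)-\E h(K_1)\big),
\]
with $h(0)=0$. Thus $\E r(K_1)=1$, $r(k)\in[1/2,2]$ and $r(k-1)-r(k)=\delta y_k$. All error terms below are uniform in $y$.

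\medskip\noindent\emph{Step 1: the strategies.}
Each server announces its grade, together with an independent uniform number in $[0,1)$. The sum of these numbers modulo $1$ is uniform and independent of the types and announced grades, even if one server deviates. This is the jointly controlled lottery of \cite{AM}, and it supplies all the random draws below.

Given announced grades $k_1,\dots,k_n$, an \emph{alarm} occurs with probability
\[
\min\Big\{1,\ \varepsilon\prod_{j=1}^n r(k_j)\Big\}.
\]
Let $k^*$ be a most probable grade among $1,\dots,m$. The servers then act as follows.
\begin{itemize}
\item[(R1)] If every announced grade is $0$, all $n$ servers use the rule of Lemma \ref{thr}, with $H$ the law of a type of grade $0$.
\item[(R2)] If there is an alarm and at least two servers announced $k^*$, two of these are drawn uniformly. They use the rule of Lemma \ref{thr}, with $H$ the law of a type of grade $k^*$. The others are inactive.
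\item[(R3)] Otherwise, server $i$ is drawn with probability $k_i/\sum_jk_j$, and is active if and only if $p_i\ge c$. The others are inactive.
\end{itemize}
Every grade has positive probability. After any announcements, each server believes that the other types are independent, with law $F$ conditioned on the announced grades.

\medskip\noindent\emph{Step 2: these actions are best responses for every type, including one that has lied.}
Lemma \ref{thr} covers (R1) and the two servers drawn in (R2). Their threshold $t$ in (R2) is at least $1-m\Delta$, and both are inactive with probability $(c/t)^2$. A bystander in (R2) therefore expects a payoff $w'$ with
\begin{equation}\label{wp}
1-w'=d+o(1).
\end{equation}
By becoming active it would gain at most $1-w'-c<0$, because $d=c^2<c$. In (R3), the server drawn chooses between $p_i-c$ and $0$. Any other server would gain at most $m\Delta-c<0$ by becoming active.

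\medskip\noindent\emph{Step 3: the effect of one announcement on the alarm.}
Fix server $i$ and suppose that the others are truthful. Let $R=\prod_{j\ne i}r(K_j)$, so that $\E R=1$. If server $i$ announces $k$, the conditional probability of an alarm is $\pi_k=\min\{1,\varepsilon r(k)R\}$. In particular $\E\pi_k\le2\varepsilon\to0$.

The variance of $h(K_1)$ is at most $(1+\eta)^2\nu/n$, and $r(k)=1+o(1)$. Taylor's theorem and (\ref{eta}) give
\[
\E\,r(K_1)^{1+\eta}\le1+(1+o(1))\,\frac{\eta(1+\eta)^3\delta^2\nu}{2n}\le1+(1+o(1))\,\frac{\eta}{1+\eta}\cdot\frac{\log(1/\Delta)}{n}.
\]
Consequently,
\[
\E[R;\,2\varepsilon R>1]\le(2\varepsilon)^\eta\,\E R^{1+\eta}=O(\Delta^\eta)\,\Delta^{-\eta/(1+\eta)+o(1)}\to0 .
\]
Now $0\le\pi_{k-1}-\pi_k\le\varepsilon\delta y_kR$, with equality on the right when $2\varepsilon R\le1$. Hence, for $1\le k\le m$,
\begin{equation}\label{infl}
\E[\pi_{k-1}-\pi_k]=\varepsilon\delta\,(y_k+o(1))=\frac{cy_k+o(1)}{d\mu}.
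\end{equation}

\medskip\noindent\emph{Step 4: the payoff from each announcement.}
Let $T=\sum_{j\ne i}K_j$, and let $N$ be the number of other servers of grade $k^*$. Then $\E T=(1-1/n)\mu$ and $\E N\ge(1-1/n)\mu/m^2$. By Chernoff's bounds, the event
\[
G=\big\{|T-\mu|\le\mu^{2/3},\ N\ge\mu/(2m^2)\big\}
\]
has $\Prob(G^c)=o(1/\mu)$. On $G$, whatever server $i$ announces, (R2) applies if there is an alarm and (R3) applies if there is not.

On $G$, let $w=T^{-1}\sum_{j\ne i}K_j\,\E[p_j\mid K_j]$, which lies in $[1-m\Delta,1]$. Let $V(p)$ be the payoff of type $p$ when it is drawn in (R2). Given the other grades, on $G$, type $p$ obtains from announcing $k$ the payoff
\[
w-\pi_k(w-w')+(1-\pi_k)\frac{k}{T+k}\big((p-c)^+-w\big)+\pi_k\one\{k=k^*\}\frac{2}{N+1}\big(V(p)-w'\big).
\]
Let $U(p,k)$ be the unconditional expected payoff. Let $e_k(p)$ be the part of it that comes from the last term above and from $G^c$. We have $\E[\pi_k/(N+1);G]=o(1/\mu)$ and $\Prob(G^c)=o(1/\mu)$. By the properties of (\ref{cont}), $e_k$ is constant on $[0,c]$, and both its supremum norm and its Lipschitz constant are $o(1/\mu)$. Furthermore,
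\[
X_k:=\E\Big[(1-\pi_k)\frac{k}{T+k};\,G\Big]=\frac{k+o(1)}{\mu}.
\]
For $1\le k\le m$, put $D_k(p)=U(p,k)-U(p,k-1)$. Then
\begin{equation}\label{D}
D_k(p)=C_k+(X_k-X_{k-1})(p-c)^++e_k(p)-e_{k-1}(p),
\end{equation}
where $C_k$ does not depend on $p$. Since $w=1+o(1)$, equations (\ref{wp}) and (\ref{infl}) give
\[
C_k=(d+o(1))\,\E[\pi_{k-1}-\pi_k;\,G]-\frac{1+o(1)}{\mu}=\frac{cy_k-1+o(1)}{\mu}.
\]

\medskip\noindent\emph{Step 5: truthful announcements.}
By (\ref{D}), $D_k$ is constant on $[0,c]$ and increasing on $[c,1]$. Since $t_k\to1$,
\[
\mu D_k(t_k)=c(y_k-1)+o(1).
\]
Thus $D_k(t_k)$ is negative on the face $y_k=1-\eta$ of the cube, and positive on the face $y_k=1+\eta$. It is continuous in $y$, which enters only through the alarm probabilities. The Poincar\'e--Miranda theorem \cite{Ku} states that $m$ continuous functions on an $m$-dimensional cube, with these signs on opposite faces, have a common zero. We choose $y$ to be such a zero.

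Then $D_k(p)\le0$ for $p\le t_k$, and $D_k(p)\ge0$ for $p\ge t_k$. So $U(p,\cdot)$ is nondecreasing up to the true grade of $p$ and nonincreasing after it. Together with Step 2, this shows that the strategies form a perfect Bayesian equilibrium.

\medskip\noindent\emph{Step 6: the loss.}
Rule (R1) applies with probability at most $e^{-\mu/m}=o(\Delta)$. An alarm has probability at most $\varepsilon$, so (R2) contributes at most $\varepsilon(d+o(1))=\Delta\nu/\mu+o(\Delta)$ to $\E[1-Q]$. Rule (R3) contributes at most
\[
n\,\E[s_iK_i]\ \E\frac1{T+1}=(1+o(1))\,\frac{\E[s_1K_1]}{\E K_1},
\]
and the last ratio is at most $m\Delta$. Finally, $c\,\E|A|/n\le1/n=o(\Delta)$ by Lemma \ref{mono}. Adding these terms gives (\ref{ub}). \epf

\subsection{Social welfare of uncooperative servers with unverifiable communication}

\noindent{\bf Proof of Theorem \ref{main}:} Let $\Lambda=\log(1/a_n)$, and consider any equilibrium of any protocol. By Lemma \ref{mono} and (\ref{ab}), we can apply Lemma \ref{key} with
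\[
a=a_n,\qquad\sigma^2=\frac{c^2}{2\Lambda},\qquad\gamma=a_n\Prob(s_1<a_n).
\]
Since $\E|A|\le1/c$ and $e^{-c^2/(2\sigma^2)}=a_n$, we obtain
\begin{equation}\label{lb}
\ell\ \ge\ a_n\left(1-\frac{\Prob(s_1<a_n)}{c}-\frac1{\sqrt{2\Lambda}}-\frac1{2\Lambda}\right)=(1-o(1))\,a_n .
\end{equation}

For the upper bound, fix $m$ and define $\Delta$ by $m\Delta=(1+1/m)a_n$. Then
\[
\Delta K_1\ge(m\Delta-s_1)^+\ge(1+1/m)(a_n-s_1)^+ .
\]
By (\ref{ab}), $2\Delta^2\nu\Lambda\ge(1+1/m)^2c^2$. Since $\log(1/\Delta)\sim\Lambda$, condition (\ref{hyp}) holds. Whenever $K_1\ge1$, we have $s_1+\Delta K_1\le(m+1)\Delta$. Proposition \ref{con} therefore gives
\[
\ell_n^{\rm pub}\le(m+1)\Delta+o(\Delta)=\big((1+1/m)^2+o(1)\big)a_n .
\]
As $m$ is arbitrary and $\ell_n^{\rm med}\le\ell_n^{\rm pub}$, the theorem follows. \epf

\section{Case V: Compelled servers with unverifiable communication}

We now give the manager the power to enforce its decision. What this power achieves depends on how many servers the manager may activate.

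\subsection{Exactly one active server}

Call a mechanism \emph{binary} if each server sends one of two messages, simultaneously with the others. Neither the mechanism nor the equilibrium is required to be symmetric.

\begin{theorem}\label{one}
For every continuous, strictly increasing $F$ on $[0,1]$ and every $c\in(0,1)$, we have $\ell_n^{\rm one}\sim a_n$. If $F$ is uniform, the infimum of the loss over binary mechanisms with $|A|=1$ is asymptotic to $(9/8)^{1/3}a_n$. In particular, binary mechanisms are then not optimal for large $n$.
\end{theorem}

\pf The bound (\ref{lb}) still holds, because $|A|=1\le1/c$.

For the upper bound, we show that under (\ref{hyp}) the loss (\ref{ub}) is also attained by a mechanism with $|A|=1$ whose only messages are the grades. Repeat the proof of Proposition \ref{con} with $d=\E s_1$ and $k^*=0$, letting the manager make the draws. In (R1) the job goes to a uniformly drawn server. Rule (R2) now applies if (R1) does not, there is an alarm, and some server announced $0$. The job then goes to one such server, drawn uniformly. In (R3) the server drawn must be active.

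No best responses need checking in Step 2, and (\ref{wp}) holds with $w'=\E[p_1\mid K_1=0]$. Step 3 is unchanged. In Step 4 we have $\E N\sim n$ and $\mu=o(n)$, so the bound on $\Prob(G^c)$ remains true. Both $(p-c)^+$ and $V(p)$ become $p-c$, and $2/(N+1)$ becomes $1/(N+1)$. All conditional payoffs are bounded and $1$-Lipschitz in $p$, so $D_k$ is now increasing on all of $[0,1]$. The rest of Steps 5 and 6 is unchanged, except that $\E|A|=1$. Choosing $\Delta$ as in Section 4.2 gives $\ell_n^{\rm one}\sim a_n$.

Now let $F$ be uniform, so that $na_n^3/3=c^2/(2\Lambda)$. Take $m=1$ and $\Delta=\theta\,3^{-1/3}a_n$, with $\theta>1$. Then $\nu=n\Delta$, so (\ref{hyp}) holds. The resulting binary mechanism has loss at most $3\Delta/2+o(\Delta)=(\theta+o(1))(9/8)^{1/3}a_n$, and $\theta$ can be arbitrarily close to $1$.

Conversely, consider an equilibrium of any binary mechanism with $|A|=1$. Let $M_i$ be the message of server $i$, let $\tilde p_i=\E[p_i\mid M_i]$ and $\tilde s_i=1-\tilde p_i$, and let $\tilde Q$ be the value of $\tilde p_j$ for the active server $j$. The $\tilde p_i$ are independent, and $\E\tilde Q=\E Q$. The payoff from a given message is affine in the sender's type. Averaging the equilibrium condition over the types that send $M_i$ thus shows that $M_i$ is also optimal for type $\tilde p_i$. Hence $\E[\tilde Q-c\one\{i\in A\}\mid M_i]=U_i(\tilde p_i)$, and Lemma \ref{key} applies to the $\tilde p_i$.

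Let $a=(9/8)^{1/3}a_n$, which is below $1/2$ for large $n$. Since $\E\tilde s_i=1/2$, at most one of the two values of $\tilde s_i$ is below $a$. If that value has probability $q$, then it is at least $q/2$, and so $q<2a$. Therefore
\[
\E(a-\tilde s_i)^+\le2a^2,\qquad
\E\big[((a-\tilde s_i)^+)^2\big]\le\max_{0\le q\le2a}q\,(a-q/2)^2=\frac{8a^3}{27}=\frac{a_n^3}{3}.
\]
Lemma \ref{key}, with $\gamma=2a^2$ and $\sigma^2=c^2/(2\Lambda)$, gives $\ell\ge(1-o(1))a$. \epf

\subsection{Any number of active servers}

A manager who can activate redundant servers can impose the cost $c$ on those who claim to be weak. This is a form of money burning \cite{HR}. In Case IV it is severely limited by the bound $\E|A|\le1/c$.

\begin{theorem}\label{any}
For every continuous, strictly increasing $F$ on $[0,1]$ and every $c\in(0,1)$, we have $\ell_n^{\rm any}\sim b_n$. This is attained asymptotically by a binary mechanism.
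\end{theorem}

\pf Write $b=b_n$. By (\ref{ab}), Lemma \ref{key} applies with $a=b$, $\gamma=c/n$ and $\sigma^2=cb$. Its left-hand side is then exactly the loss (\ref{loss}), so
\[
\ell\ge b\big(1-\sqrt{b/c}-c^{-1}e^{-c/(2b)}\big)=(1-o(1))\,b .
\]

For the upper bound, ask each server to volunteer if its type is at least $t=1-b$. If nobody volunteers, nobody is active. Otherwise one volunteer is drawn uniformly to be active, and each non-volunteer is independently made active with probability $z$.

Let $q=\Prob(s_1<b)$ and $\bar s=\E[s_1\mid s_1<b]$. Then $nq(b-\bar s)=c$, and so $nq\ge c/b\to\infty$. The probability that no other server volunteers is $\rho=(1-q)^{n-1}$. A volunteer is drawn with probability $X=(1-(1-q)^n)/(nq)$, and a non-volunteer is active with probability $x=(1-\rho)z$.

Measure payoffs from the baseline $(1-\rho)(1-\bar s)$, and let $P$ be a type conditioned to be at least $t$. The payoffs from volunteering and from not volunteering are
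\[
v_1(p)=X(p-c)-(X-\rho)(1-\bar s)\quad(p\ge t),\qquad v_0(p)=x\big(\E(p-P)^+-c\big)\quad(0\le p\le 1).
\]
Choose $z$ so that
\[
cx=X(c+b-\bar s)-\rho(1-\bar s).
\]
This gives $z\in[0,1]$ for large $n$, since $X\to0$ and $\rho=o(X)$. It also gives $v_1(t)=v_0(t)$.

On $[0,t]$, $v_0$ is constant and the payoff from volunteering is nondecreasing, so these types do not gain by volunteering. On $[t,1]$, $v_1$ is affine and $v_0$ is convex. Moreover, once $b\le c$,
\[
v_0(1)-v_0(t)=x\bar s\le X\bar s+X(b-\bar s)\,\bar s/c\le Xb=v_1(1)-v_1(t).
\]
Hence $v_1\ge v_0$ on $[t,1]$, and we have an equilibrium.

In this equilibrium $\E[1-Q]\le e^{-c/b}+\bar s$, and
\[
\frac cn\,\E|A|=c\big(qX+(1-q)x\big)\le\frac{c+b}{nq}=(1+b/c)(b-\bar s).
\]
So $\ell\le b+b^2/c+e^{-c/b}=(1+o(1))\,b$. \epf

\section{Case IV with two servers}

We return to the system of \cite{FLTW}. Let $S_O^{\rm II}$ be the social welfare in Case II, and let $S_O^{\rm III}$ and $S_O^{\rm IV}$ be the suprema of the equilibrium social welfare in Cases III and IV. The proof below combines an envelope argument, as used for mediation in \cite{GHPS}, with a partition of the kind introduced by Crawford and Sobel \cite{CS}.

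\begin{theorem}\label{two}
Let $n=2$ and let $F$ be uniform. For every $c\in(0,1)$,
\[
\frac43-\frac53c+\frac13c^2\ \le\ S_O^{\rm IV}\ \le\ \frac43-\frac53c+c^{5/3}.
\]
Consequently $S_O^{\rm IV}>S_O^{\rm II}$ for every $c\in(0,1)$, and
\[
\lim_{c\to0}\ \frac{S_O^{\rm IV}-S_O^{\rm II}}{S_O^{\rm III}-S_O^{\rm II}}=\frac13 .
\]
\end{theorem}

\pf In any equilibrium, let $X_i(r)=\Prob(i\in A,\ r>Q_{-i}\mid p_i=r)$. Letting type $p$ imitate type $r$ shows that $U_i(p)\ge U_i(r)+X_i(r)(p-r)$ for all $p$ and $r$. So $U_i$ is Lipschitz, with $U_i'=X_i$ almost everywhere. Put $B=U_1(1)+U_2(1)$. Integration by parts gives
\[
S_O=B-\sum_i\int_0^1pX_i(p)\,dp=B-\E Q .
\]
Since also $S_O=2\E Q-c\,\E|A|$, we obtain
\begin{equation}\label{id}
3S_O=2B-c\,\E|A|,\qquad3\,\E Q=B+c\,\E|A| .
\end{equation}

For the upper bound, note that $1-c\le U_i(1)\le\E\max\{1-c,p_{-i}\}=1-c+c^2/2$. Let $\rho=\Prob(A=\emptyset)$, so that $\E|A|\ge1-\rho$. On an event of probability $\rho$, the integral of $\max\{p_1,p_2\}$ is at least $\frac23\rho^{3/2}$. Hence $3\E Q\le2-2\rho^{3/2}$. The second identity in (\ref{id}) gives $2\rho^{3/2}\le c(1+\rho)$, and so $\rho\le c^{2/3}$. The first identity then gives $3S_O\le4-5c+2c^2+c^{5/3}$, which implies the upper bound.

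For the lower bound, let $J=\lceil c^{-1/2}\rceil-1\ge1$ and $l=(1-J^2c)/(J+\frac12)\in(0,2c]$. Starting from the top, divide $[0,1]$ into blocks of lengths $l,\,l+2c,\,\dots,\,l+2(J-1)c$. This leaves a bottom block $[0,t]$ with $t=l/2+Jc>c$. Each server privately reports its block to a mediator. If both report the bottom block, both are advised to be inactive. Otherwise only the server with the higher block is advised to be active, and ties are broken by a fair coin. Advice is private.

Consider first a server that follows the advice. Its payoff from each report is affine in $p$. The slope is $0$ for the bottom block, and is the midpoint of the block otherwise. At the boundary between a block of length $\lambda$ and a block of length $\lambda+2c$ below it, other than the bottom block, the gain from the higher report is
\[
\Big(\frac\lambda2+c\Big)\frac\lambda2-\frac\lambda2\Big(\frac\lambda2+c\Big)=0 .
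\]
At $t$, the gain is $t(t-c)-\frac\lambda2(\frac\lambda2+c)$ with $\lambda=l+2(J-1)c=2(t-c)$, which is also $0$. As the slopes increase with the report, truthful reporting is optimal. The resulting payoff $U$ is nondecreasing and is constant on $[0,t]$. Also $U(1)=1-c+v$, where $v=\frac l2(c-\frac l2)\ge0$.

Now consider a server that makes any report and disregards the advice.
\begin{itemize}
\item If it is never active, it earns what an obedient type $c$ earns from that report. This is at most $U(c)=U(0)\le U(p)$.
\item If it is always active, it earns at most $\phi(p)=\E\max\{p,p_{-i}\}-c=(1+p^2)/2-c$. On $[t,1]$, the function $U-v$ is the piecewise linear interpolant of the convex function $\phi$ at the block boundaries, so $U\ge\phi$ there. On $[0,t]$ we have $U=U(t)\ge\phi(t)\ge\phi$.
\item Doing the opposite of the advice is no better than being always active if $p\ge c$, and no better than being never active if $p<c$.
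\end{itemize}
So the protocol is in equilibrium. Since $t^2=l^2/4+c(1-l/2)=c-v$, we have $\E|A|=1-c+v$. By (\ref{id}),
\[
3S_O=(4-c)(1-c+v)\ge4-5c+c^2 .
\]
This lower bound on $S_O$ exceeds $S_O^{\rm II}$ by $c(1-\sqrt c)^2/3>0$. The limit follows from the formulae for Cases II and III in Section 2. \epf

\section{Conclusion}

We have determined the asymptotic value of communication among selfish servers with independent, identically distributed types, whose claims cannot be verified and who cannot be paid. The least loss is asymptotic to the root $a_n$ of the first equation in (\ref{ab}). A mediator, further rounds of talk, and the power to compel one server to work all leave this leading term unchanged.

For uniform types, unverifiable communication reduces the loss from the constant $c$ of the symmetric Case II equilibrium to order $(n\log n)^{-1/3}$. This is still far above the order $1/n$ that truthful communication allows. It is also far above the loss of cooperative servers who do not communicate at all.

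Our results concern the best equilibrium, and the protocols depend on $F$, $c$ and $n$. We have not found the exact optimum for fixed $n$, and for two servers Theorem \ref{two} is sharp only to first order in $c$. It would be interesting to know how the law changes when the types are correlated, or when the servers meet repeatedly.

\end{document}
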